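# How Many Agents Must Be Harmed by Clustering and Learning Over Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive clustering lets networked agents learn as accurately as if they knew their clusters, provided the clusters are well separated. We ask how far this guarantee can be supplemented by protection for individual agents when the separation is unknown. We consider $N\to\infty$ agents that estimate $M$-dimensional means in Gaussian noise of known variance, with no limit on communication. An agent is *harmed at level $H$* if its mean-square deviation exceeds $H$ times the value it would attain alone. We prove three results for schemes that attain oracle accuracy on large, well-separated clusters.

First, for fixed $M$ and $H>1$, the smallest achievable worst-case number of harmed agents is asymptotic to an explicit multiple of $\sqrt{N\log N}$ on every connected topology. For $M=1$ it is $\sqrt{N\log N}/\sinh(H/2)$. Second, with only two connected clusters and a fixed maximum degree $D\ge5$, the exponent of $N$ in this number, on the worst topology, is $\min\{1/2,(1-MH/(2\log D))_+\}$ up to $O(1/\log D)$. Third, harm can be avoided altogether above the sharp dimension threshold $M\sim 2\log N/(1-\log 2)$, and not below it.

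## I. Introduction

Cooperation reduces the estimation error of agents that share an objective, and it biases agents that do not. Zhao and Sayed [1] showed that agents can discover which case applies. In their algorithm, one recursion produces preliminary estimates, neighbors compare these estimates against a threshold, and a second recursion cooperates over the accepted links. When the threshold lies below the separation between clusters and the step-size is small, the network performs as though the clusters were known. Related strategies appear in [2], [3].

The agents do not know the separation, however. A natural improvement would keep the oracle accuracy and add a promise that no agent, or almost no agent, does much worse than it would alone. We determine how much of this promise can be kept.

Some loss is expected from the theory of superefficiency. For a scalar Gaussian mean, reducing the risk at one point by a large factor $g$ raises the worst-case risk by a factor of about $2\log g$ [4], [5]; see also [6]. The conflict between overall and individual risk was studied by Efron and Morris [7]. More recent works give per-task guarantees for multi-task estimators [8], [9] and quantify the cost of adaptation for one target with several sources [10]. These results concern the size of an error. To our knowledge, they do not determine how many agents must be harmed *at the same time*, or how this number depends on the topology.

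We answer both questions for Gaussian mean estimation, which is a special case of the model in [1]. In fixed dimension, the algorithm of [1] can harm all $N$ agents. The best scheme harms on the order of $\sqrt{N\log N}$, and we find the constant. The assumption in [1] that clusters are connected lowers this number further when the clusters are few and the degree is small. We also locate the dimension at which harm disappears.

The proofs build on several established ideas. Sparse mixture priors and their likelihood ratios come from signal detection [11], [12]. The critical amplitude $\sqrt{2\log\lambda}$ for detecting a path from the root of a $\lambda$-ary tree is due to Arias-Castro, Candès, Helgason, and Zeitouni [13]; see also [14]. Here we need to know how long a path of unknown location can remain hidden in a finite network, and we use conditioning on the planted path in the manner of [15]. The harm-free rule combines Stein's identity [16] with George's multiple shrinkage [17].

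*Notation.* Logarithms are natural, $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb P_w$ and $\mathbb E_w$ when the collection of minimizers is $w$. Limits are taken as $N\to\infty$ unless stated otherwise.

## II. Problem Formulation

### A. Data Model

Consider a connected undirected network of $N$ agents that have no prior information about their clusters.

**Assumption 1 (Data).** Agent $k$ observes $x_k(i)\sim\mathcal N(w_k^o,\sigma^2I_M)$, independently over agents and time. The variance $\sigma^2$ is known, and the cost is $J_k(w)=\frac12\mathbb E\|x_k(i)-w\|^2$.

These costs satisfy the assumptions of [1]. With step-size $\mu$, the first recursion of [1] becomes
$$w_{k,i}=(1-\mu)w_{k,i-1}+\mu x_k(i).$$
Its steady-state law is $\mathcal N(w_k^o,\tau^2I_M)$, where $\tau^2=\mu\sigma^2/(2-\mu)$. Dividing by $\tau$, we obtain
$$y_k=w_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I_M)\ \text{independent}.\tag{1}$$

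We call $w=(w_1,\dots,w_N)$ a *configuration*. A *scheme* is any map from $y$ to estimates $(\hat w_1,\dots,\hat w_N)$. It may be randomized and centralized, and it may depend on the topology. The relative mean-square deviation (MSD) of agent $k$ is
$$r_k(w)=\frac1M\,\mathbb E_w\|\hat w_k-w_k\|^2 .$$
An agent that works alone and outputs $y_k$ has $r_k=1$.

Our lower bounds also apply to streaming algorithms with unlimited memory, in the following sense. Let the algorithm run at a reference configuration, change the configuration, and evaluate the estimates $T$ samples later. The earlier data act only as randomization, and the means of the last $T$ samples are sufficient. This gives (1) with $\tau^2=\sigma^2/T$.

### B. Efficiency and Harm

**Definition 1 (Clusters).** A cluster is a maximal connected set of agents with a common minimizer. We write $n_k$ for the size of the cluster of agent $k$. Fix any sequence $\delta_N$ with $\delta_N^2/(M+\log N)\to\infty$. A configuration is *separated* if the minimizers of any two clusters are at least $\delta_N$ apart.

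Any fixed problem with distinct cluster minimizers becomes separated as $\mu\to0$.

**Definition 2 (Efficiency).** A sequence of schemes is *efficient* if $r_k(w)\le(1+o(1))/n_k$, uniformly over separated configurations and over agents with $n_k\ge\log N$.

**Definition 3 (Harm).** Agent $k$ is *harmed at level $H$* if $r_k(w)>H$. Let
$$V(H)=\max_w\ \#\{k:r_k(w)>H\},$$
and let $V_Q(H)$ be the same maximum over configurations with at most $Q$ clusters.

In [1], different clusters have different minimizers. This convention does not affect $V$ or $V_Q$. By Fatou's lemma, $r_k$ is lower semicontinuous, so harm persists under small perturbations of $w$.

**Proposition 1 (Pairwise tests can harm every agent).** Fix $N\ge2$, and run the algorithm of [1] with Metropolis weights and a fixed threshold $\theta>0$. There is a two-cluster configuration in which every agent has steady-state MSD at least $\theta/(4N^2)-o(1)$ as $\mu\to0$. Alone, each agent would attain $O(\mu)$.

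*Proof.* Give a leaf of a spanning tree a minimizer $d$ with $\|d\|^2=\theta/4$, and give all other agents the minimizer $0$. In steady state, each test rejects with probability $O(e^{-c/\mu})$ for some $c>0$. Hence, with probability tending to one, all links were accepted during the last $T=\lceil\mu^{-2}\rceil$ iterations. On this event, the second recursion satisfies
$$w_i'=(1-\mu)^T\mathcal A^Tw'_{i-T}+\mu\sum_{j<T}(1-\mu)^j\mathcal A^{j+1}x(i-j),$$
where $\mathcal A$ is the Metropolis matrix of the whole network and superscripts denote powers.

The first term vanishes in probability, since $\mathbb E\|w_i'\|$ is bounded uniformly in $i$ and $\mu$. The second has variance $O(\mu)$, and its mean tends to $d/N$ at every agent. Both minimizers are at distance at least $\|d\|/N$ from this point. ∎

This does not contradict [1], which requires $\theta<\|d\|^2$. It shows what can happen when that requirement fails.

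## III. Proposed Algorithm and Main Results

We retain the pairwise test of [1] and add a collective check of the residuals, which we call an *audit*. Put $b=\sqrt M+4\sqrt{\log N}$.

---

**Audited clustering**

1. Keep the link between neighbors $k$ and $j$ if $\|y_k-y_j\|\le6b$. Let $C(k)$ be the resulting component of $k$.
2. Each agent draws an independent $\zeta_k\sim\mathcal N(0,I_M)$. It obtains the component averages $\bar y_{C(k)}$ and $\bar\zeta_{C(k)}$, and forms $z_k=y_k-\bar y_{C(k)}+\bar\zeta_{C(k)}$.
3. Raise a network-wide alarm if a kept link has $\|y_k-y_j\|>2b$, if an agent has $\|y_k-\bar y_{C(k)}\|>2b$, or if the audit rejects $z$.
4. Agent $k$ outputs $\bar y_{C(k)}$ if there is no alarm and $|C(k)|\ge\log N$. Otherwise it outputs $y_k$.

---

The audits are specified in Section V. The one used for Theorem 1 needs at most $\log N$ network-wide scalar sums.

Let $u$ be uniform on the unit sphere of $\mathbb R^M$, and define $\Psi(t)=\mathbb E\,e^{tu_1}$. Thus $\Psi=\cosh$ for $M=1$, and $\Psi$ is the modified Bessel function $I_0$ for $M=2$.

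**Theorem 1 (Number of harmed agents).** Fix $M$, and take any sequence of connected networks.

(a) Suppose that $\frac1N\sum_kr_k(w^0)\le1/g$ at some configuration $w^0$, where $g\to\infty$ and $g\le N$. Then, for each fixed $H>1$,
$$V(H)\ge(1-o(1))\sqrt{\frac{2N\log g}{\Psi(MH)-1}}.\tag{2}$$
In particular, every efficient scheme satisfies (2) with $\log N$ in place of $\log g$.

(b) There is a single efficient scheme such that, for each fixed $H>1$,
$$V(H)\le(1+o(1))\sqrt{\frac{2N\log N}{\Psi(MH)-1}}.$$

Theorem 1 allows any number of clusters, and the topology plays no role in it. With few clusters, connectivity restricts where the harmed agents can lie. Define
$$\nu(\lambda)=\min\Big\{\frac12,\ \Big(1-\frac{MH}{2\log\lambda}\Big)_+\Big\}.$$

**Theorem 2 (Effect of the degree).** Fix $M$, $H>1$, $D\ge5$, and $\epsilon>0$. Let $\lambda=\lfloor(D-1)/2\rfloor$.

(a) If $MH<2\log\lambda$, there are connected networks of maximum degree at most $D$ on which every efficient scheme has $V_2(H)\ge N^{\nu(\lambda)-\epsilon}$ for large $N$.

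(b) On any sequence of connected networks of maximum degree at most $D$, there is an efficient scheme with $V_Q(H)\le QN^{\nu(eD)+\epsilon}$ for large $N$ and all $Q$.

The exponents $\nu(\lambda)$ and $\nu(eD)$ differ by $O(1/\log D)$. For large $D$ there are therefore three regimes on the worst topology. The exponent is $1/2$ until $MH$ reaches about $\log D$. It then falls linearly, and it is zero beyond about $2\log D$.

**Theorem 3 (Threshold for harm-free cooperation).** Take any sequence of connected networks, let $M$ and $H\ge1$ depend on $N$, and put
$$\Gamma=\frac{M\,\big(H-\log(1+H)\big)}{2\log N}.$$

(a) If $\limsup\Gamma<1$, every efficient scheme has $V(H)\ge1$ for large $N$.

(b) If $\liminf\Gamma>1$, some efficient scheme has $V(H)=0$ for large $N$.

For $M=1$, the threshold $H\sim2\log N$ is the classical one [4], [5]. For $H=1$, it is $M\sim2\log N/(1-\log2)\approx6.52\log N$. Above this dimension, oracle accuracy is compatible with the exact guarantee $r_k(w)\le1$ for every agent and every configuration.

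## IV. Lower Bounds

### A. Preliminaries

Let $\psi(x)=x-1-\log x$. We have $0\le\psi'\le1$ on $[1,\infty)$, and $x\le7\psi(x)$ for $x\ge2$. For $\xi\sim\mathcal N(0,I_M)$, we use the standard bounds
$$\mathbb P\big(\|d+\xi\|>\sqrt{M+\|d\|^2}+t\big)\le e^{-t^2/2},\qquad t\ge0,\tag{3}$$
$$\frac{c}{x\sqrt M}\,e^{-M\psi(x)/2}\le\mathbb P(\|\xi\|^2>Mx)\le e^{-M\psi(x)/2},\qquad x\ge1,\tag{4}$$
where $c>0$ is absolute. The upper bounds are Gaussian concentration and the Chernoff bound [18]. The lower bound follows by integrating the chi-square density over $[Mx,Mx+1]$ and applying Stirling's formula.

The density of $au+\xi$ relative to that of $\xi$ is
$$\ell_a(y)=e^{-a^2/2}\,\Psi(a\|y\|).$$
It increases with $\|y\|$. Under $\mathcal N(0,I_M)$, it has mean one and variance
$$\chi(a)=\Psi(a^2)-1.$$

All three lower bounds rest on the next observation.

**Lemma 1 (Unnoticed agents are harmed).** Let $0<\eta<1$ and $(1-\eta)^3a^2>MH$. Let $w$ be random, with $\|w_k\|=a$ on a random set $S$ and $w_k=0$ elsewhere. Put $A_k=\{\|\hat w_k\|>\eta a\}$. Then some realization of $w$ has at least
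$$\mathbb E|S|-\eta^{-1}\,\mathbb E\sum_{k\in S}\mathbf 1_{A_k}$$
agents harmed at level $H$.

*Proof.* If $k\in S$ and $\mathbb P_w(A_k)\le\eta$, then $Mr_k(w)\ge(1-\eta)^3a^2>MH$. The remaining members of $S$ number at most $\eta^{-1}\sum_{k\in S}\mathbb P_w(A_k)$. Now average over $w$. ∎

Since $a^2>M$ in every application, Markov's inequality gives
$$\mathbb P_0(A_k)\le r_k(0)/\eta^2.\tag{5}$$
The configuration $0$ consists of one cluster, so an efficient scheme has $r_k(0)\le(1+o(1))/N$ for all $k$.

### B. Proof of Theorem 1(a)

Subtracting $w^0$ from the data and the estimates, we may assume $w^0=0$. Fix $a^2>MH$, an $\eta$ as in Lemma 1, and $p\in(1,2]$. Write $\chi=\chi(a)$ and set
$$\rho=\frac1p\sqrt{\frac{2\log g}{N\chi}}\longrightarrow0 .$$
Place each agent in $S$ independently with probability $\rho$. Give the members of $S$ independent minimizers distributed as $au$.

Conditionally on $k\in S$, the data have a law $\mathbb Q_k$ whose density relative to $\mathbb P_0$ is
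$$L_k=\ell_a(y_k)\prod_{j\ne k}\big(1+\rho(\ell_a(y_j)-1)\big).$$
For $x\ge-\rho$, Taylor's theorem gives
$$(1+x)^p\le1+px+\frac{p(p-1)}{2(1-\rho)}\,x^2 .$$
Consequently,
$$\mathbb E_0L_k^p\le(1+\chi)\exp\Big(\frac{p(p-1)N\rho^2\chi}{2(1-\rho)}\Big)=(1+\chi)\,g^{\frac{p-1}{p(1-\rho)}}.$$
We apply Hölder's inequality, average over $k$ using concavity, and use (5):
$$\frac1N\sum_k\mathbb Q_k(A_k)\le(1+\chi)^{1/p}\Big(\eta^{-2}\,g^{\frac1{p(1-\rho)}-1}\Big)^{\frac{p-1}p}\longrightarrow0 .$$
Hence $\mathbb E\sum_{k\in S}\mathbf 1_{A_k}=\rho\sum_k\mathbb Q_k(A_k)=o(N\rho)$. Lemma 1 yields $V(H)\ge(1-o(1))N\rho$. Letting $p\downarrow1$ and $a^2\downarrow MH$ proves (2). For an efficient scheme, take $w^0=0$ and $g=N/2$. ∎

The same proof works if all members of $S$ receive one fixed minimizer of norm $a$, with $\chi=e^{a^2}-1$. On a complete graph, two clusters therefore already force the order $\sqrt{N\log N}$.

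### C. Proof of Theorem 2(a)

Let $n=\lfloor N/2\rfloor$, and let $\pi_1,\dots,\pi_\lambda$ be permutations of $[n]=\{1,\dots,n\}$. Join each $v\in[n]$ to $\pi_1(v),\dots,\pi_\lambda(v)$, discarding loops and repeated links. Arrange the other $N-n$ agents in a path, and join each $v\in[n]$ to its own agent on that path. This network has maximum degree at most $2\lambda+1\le D$. It remains connected when any subset of $[n]$ is removed.

Fix $0<\omega<\nu(\lambda)$. By the definition of $\nu$, we can choose $a^2>MH$ and $q\in(0,1]$ such that
$$(1+q)a^2<2\log\lambda,\qquad \omega<\frac q{1+q}.\tag{6}$$
Let $s=\lceil N^\omega\rceil$. Draw a walk $\gamma=(\gamma_1,\dots,\gamma_s)$ with $\gamma_1$ uniform in $[n]$ and $\gamma_{i+1}=\pi_{j_i}(\gamma_i)$, where the labels $j_i$ are independent and uniform. Call $\gamma$ *simple* if it repeats no agent.

Let $S$ be the set of agents on $\gamma$ if $\gamma$ is simple, and let $S$ be empty otherwise. Give the members of $S$ the minimizer $ae_1$, where $e_1$ is the first coordinate vector, and give the others $0$. Every such configuration has at most two clusters. Define
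$$h_k=e^{ay_{k,1}-a^2/2},\qquad L=\mathbb E_{\gamma'}\Big[\mathbf 1\{\gamma'\text{ simple}\}\prod_{k\in\gamma'}h_k\Big],$$
where $\gamma'$ is an independent walk with the same permutations. Then $L$ is the density, relative to $\mathbb P_0$, of the measure $\mathbb P(\gamma\text{ simple},\,y\in\cdot\,)$.

**Lemma 2 (A long cluster can be hidden).** The permutations can be chosen so that, under the joint law of $\gamma$ and $y$,
$$\mathbb P(\gamma\text{ is not simple, or }L>\log N)\to0 .$$

*Proof.* See Appendix A. ∎

Fix these permutations, which do not depend on the scheme, and fix $\eta$ as in Lemma 1. Then $\mathbb E|S|=(1-o(1))s$. By Lemma 2, (5), and efficiency,
$$\mathbb E\sum_{k\in S}\mathbf 1_{A_k}\le o(s)+\log N\sum_k\mathbb P_0(A_k)=o(s).$$
Lemma 1 gives $V_2(H)\ge(1-o(1))N^\omega$. It remains to take $\omega>\nu(\lambda)-\epsilon$. ∎

### D. Proof of Theorem 3(a)

Suppose $\Gamma\le1-\epsilon$ for a fixed $\epsilon>0$. Then $M(1+H)\le7M\psi(1+H)\le14\log N$. For a small fixed $\eta>0$, let
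$$a^2=\frac{MH}{(1-\eta)^4},\qquad t=\sqrt{M+a^2}+\eta\sqrt{\log N}.$$
We have $t^2-M(1+H)=O(\eta\log N)$, and therefore
$$\tfrac M2\psi(t^2/M)\le(1-\epsilon+O(\eta))\log N .$$
By (4), $\mathbb P(\|\xi\|>t)\ge N^{-1+\epsilon/2}$ for small $\eta$ and large $N$. Since $\ell_a$ is increasing and has mean one, it follows that $\ell_a(y)\le N^{1-\epsilon/2}$ whenever $\|y\|\le t$.

Take any agent $k$, and let $S=\{k\}$ and $w_k=au$. By (3) and (5),
$$\mathbb P(A_k)\le N^{1-\epsilon/2}\,\mathbb P_0(A_k)+N^{-\eta^2/2}\longrightarrow0 .$$
Lemma 1 gives $V(H)\ge1-o(1)$, and $V(H)$ is an integer. ∎

## V. Performance Analysis

In this section $M$ is fixed. Theorem 3(b) uses a different rule and is proved in Appendix B.

### A. Reduction to the Error Probabilities of the Audit

For $d=(d_1,\dots,d_N)$, let $\beta(d)$ be the probability that the audit accepts independent inputs $z_k\sim\mathcal N(d_k,I_M)$.

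Given a configuration $w$, let $C^*(k)$ be the component of $k$ in the graph of links with $\|w_k-w_j\|\le4b$. Put
$$d_k=w_k-\bar w_{C^*(k)}.$$
Each cluster lies inside one of these components, so $d_k$ is constant on each cluster.

**Lemma 3 (Effect of the audit).** Suppose $1-\beta(0)=o(1/(N\log N))$. Then audited clustering is efficient. Moreover, fix $H>1$ and $a>0$ with $a^2<MH$. For large $N$, uniformly in $w$:

(i) if $\beta(d)\le(\log N)^{-2}$, no agent is harmed at level $H$;

(ii) in all cases, at most $\#\{k:\|d_k\|\ge a\}+O(1)$ agents are harmed at level $H$.

*Proof.* Let $\mathcal E=\{\max_k\|\xi_k\|\le b\}$. By (3), $\mathbb P(\mathcal E^c)\le N^{-7}$. The algorithm always has $\|\hat w_k-y_k\|\le2b$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ therefore contributes $o(1/N)$ to each $r_k$.

Define $z_k^*=y_k-\bar y_{C^*(k)}+\bar\zeta_{C^*(k)}$. If $\Pi$ is the orthogonal projection that averages over the components $C^*$, then
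$$z^*=d+(I-\Pi)\xi+\Pi\zeta .$$
Its covariance is $(I-\Pi)+\Pi=I$, so the $z_k^*$ are independent with laws $\mathcal N(d_k,I_M)$.

Suppose first that $w$ is separated. For large $N$, the components $C^*$ are the clusters and $d=0$. On $\mathcal E$, step 1 finds these components, and only the audit can raise an alarm. Hence, if $n_k\ge\log N$,
$$r_k\le\frac1{n_k}+\frac{b^2}M\big(1-\beta(0)\big)+o(1/N)=\frac{1+o(1)}{n_k}.$$

Now let $w$ be arbitrary, and let $B$ be the event that $\mathcal E$ holds and there is no alarm. On $B$, a kept link has $\|y_k-y_j\|\le2b$, so $\|w_k-w_j\|\le4b$. A dropped link has $\|y_k-y_j\|>6b$, so $\|w_k-w_j\|>4b$. Thus $C=C^*$ and $z=z^*$ on $B$, which gives $\mathbb P(B)\le\beta(d)$.

On $\mathcal E\setminus B$ every agent outputs $y_k$, and on $B$ its squared error is at most $9b^2$. Therefore
$$r_k\le1+9b^2\beta(d)/M+o(1),$$
which proves (i).

For (ii), an agent with $|C^*(k)|<\log N$ outputs $y_k$ throughout $\mathcal E$, so it is not harmed. Any other agent with $\|d_k\|<a$ satisfies
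$$
\begin{aligned}
Mr_k&\le\mathbb E\big[\|\bar\xi_{C^*(k)}-d_k\|^2\mathbf 1_B\big]+\mathbb E\big[\|\xi_k\|^2\mathbf 1_{B^c}\big]+o(1)\\
&\le a^2\,\mathbb P(B)+M\,\mathbb P(B^c)+c_k+o(1),
\end{aligned}
$$
where $c_k=\operatorname{Cov}(\|\xi_k\|^2,\mathbf 1_{B^c})$. Here we used $\mathbb E\|\bar\xi_{C^*(k)}\|^2\le M/\log N$.

Such an agent can be harmed only if $c_k\ge MH-\max\{a^2,M\}-o(1)$, which is bounded away from zero. The variables $(\|\xi_k\|^2-M)/\sqrt{2M}$ are orthonormal, so Bessel's inequality gives $\sum_kc_k^2\le M/2$. Hence only $O(1)$ such agents are harmed. ∎

### B. Proof of Theorem 1(b)

We use Bernstein's inequality in the following form [18]. Consider a sum of independent variables in $[0,K]$ with total variance at most $v$. In each direction, it deviates from its mean by more than $\sqrt{2vx}+Kx$ with probability at most $e^{-x}$.

Let $J=\lfloor\sqrt{\log N}\rfloor$ and $x=\log N+3\log\log N$. For $\alpha\in\{j/J:1\le j\le J^2\}$, put $\phi_\alpha=\min\{\ell_\alpha,\log N\}$. The audit rejects if, for some such $\alpha$,
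$$\sum_k\big(\phi_\alpha(z_k)-\mathbb E\phi_\alpha(\xi)\big)>\sqrt{2N\chi(\alpha)x}+x\log N.\tag{7}$$
Truncation does not increase variance. Bernstein's inequality and a union bound thus give
$$1-\beta(0)\le J^2e^{-x}\le N^{-1}(\log N)^{-2}.$$
By Lemma 3, the scheme is efficient.

Fix $a>0$ with $a^2<MH$, and fix $\eta>0$. Put
$$T=\sqrt{2N\chi(a)\log N},\qquad s=\lceil(1+\eta)T/\chi(a)\rceil .$$
Suppose that at least $s$ agents have $\|d_k\|\ge a$. Choose grid points $\alpha\to a$, so that the right side of (7) is $(1+o(1))T$.

The law of $\|z_k\|$ increases stochastically with $\|d_k\|$, and $\phi_\alpha$ increases with the norm. To bound the probability that (7) fails, we may therefore assume that exactly $s$ agents have $\|d_k\|=a$ and that the others have $d_k=0$.

By dominated convergence, the left side of (7) then has mean
$$s\big(\chi(a)+o(1)\big)=(1+\eta+o(1))T .$$
Its variance is at most $N\chi(\alpha)+s\log^2N=(1+o(1))N\chi(a)$. Apply Bernstein's inequality with exponent $\eta^2(\log N)/4$. The corresponding deviation is $(\eta/2+o(1))T$, so $\beta(d)\le N^{-\eta^2/4}$ for large $N$. By Lemma 3(i), no agent is harmed.

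If fewer than $s$ agents have $\|d_k\|\ge a$, Lemma 3(ii) applies. Hence $V(H)\le s+O(1)$. Let $\eta\downarrow0$ and $a^2\uparrow MH$. The audit does not depend on $H$, $a$, or $\eta$, so the proof is complete. ∎

### C. Proof of Theorem 2(b)

Put $\kappa=\log(eD)$. A graph with $N$ vertices and maximum degree $D$ has at most $Ne^{\kappa m}$ connected vertex sets of size $m$ [19].

Choose $a>0$ with $a^2<\min\{MH,2\kappa\}$, and choose $\eta>0$, so that
$$\omega:=(1+\eta)\Big(1-\frac{a^2}{2\kappa}\Big)+\eta<\Big(1-\frac{MH}{2\kappa}\Big)_++\epsilon .$$
Let $t=2\kappa/a$. Then $t>a$ and $t^2-2\kappa=t(t-a)>0$. Set
$$m=\Big\lceil\frac{2(1+\eta)\log N}{t^2-2\kappa}\Big\rceil,\qquad K=\lceil2/\eta\rceil .$$
Call a connected set $U$ of $m$ agents *flagged* if $\|\sum_{k\in U}z_k\|>tm$. The audit rejects if there are $K$ disjoint flagged sets, or if (7) holds for some grid point $\alpha$.

When $d=0$, (3) shows that the expected number of flagged sets is at most
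$$Ne^{\kappa m}\,e^{-mt^2/2+O(\sqrt m)}=N^{-\eta+o(1)}.$$
Disjoint sets are flagged independently, so $K$ disjoint flagged sets exist with probability at most $N^{-\eta K+o(1)}\le N^{-2+o(1)}$. By Lemma 3, the scheme is efficient.

Suppose that some cluster has $\|d_k\|\ge a$ and size $s\ge N^\omega$. It contains at least $s/(Dm)-1$ disjoint connected sets of size $m$. To see this, root a spanning tree of the cluster and take a deepest vertex whose subtree has at least $m$ vertices. That subtree has at most $Dm$ vertices and contains a connected set of size $m$. Remove the subtree and repeat.

Project the data on the common direction of $d_k$ in this cluster. Each of the disjoint sets is flagged, independently, with probability at least
$$\mathbb P\big(\mathcal N(0,1)>(t-a)\sqrt m\big)=N^{-(1+\eta)(1-a^2/(2\kappa))-o(1)}.$$
Here we used $(t-a)^2/(t^2-2\kappa)=1-a^2/(2\kappa)$. The expected number flagged is thus at least $N^{\eta-o(1)}$. Chebyshev's inequality gives $\beta(d)\le N^{-\eta+o(1)}$, and no agent is harmed.

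If there is no such cluster, Lemma 3(ii) bounds the number of harmed agents by $QN^\omega+O(1)$. The bound $O(\sqrt{N\log N})$ of Section V-B also remains valid, because the audit includes (7). The smaller of these two bounds proves the claim. ∎

## VI. Conclusions

In fixed dimension, oracle accuracy under unknown clustering cannot be combined with protection for every agent. A collective check of the residuals reduces the worst-case number of harmed agents from $N$ to the order $\sqrt{N\log N}$, and no efficient scheme improves even the constant. Few clusters on a network of small degree allow a further reduction. A dimension above about $6.52\log N$ removes the harm entirely.

The lower bounds apply to any class of problems that contains Assumption 1, including the class in [1]. The upper bounds are proved only under Assumption 1. They do not count communication, and they promise a cooperation gain only for separated configurations and clusters of size at least $\log N$. For fixed $D$, a gap of $O(1/\log D)$ remains between the exponents in Theorem 2.

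## Appendix A: Proof of Lemma 2

Choose the permutations independently and uniformly. It suffices to prove the claim on average over this choice. By (6), $s^{1+1/q}=o(n)$, and in particular $s^2=o(n)$.

As long as $\gamma$ has repeated no agent, its next step reveals a new permutation value, which is uniform over at least $n-s$ possibilities. Hence $\gamma$ fails to be simple with probability at most $s^2/(n-s)=o(1)$.

Let $\mathcal F$ be generated by $\gamma$, its labels, and the data on $\gamma$, and suppose that $\gamma$ is simple. Given $\mathcal F$, the permutations are uniform subject to the values revealed by $\gamma$. The variables $h_k$ with $k\notin\gamma$ have mean one and are independent of each other and of the permutations.

Reveal the second walk $\gamma'$ one step at a time. Suppose it has repeated no agent so far. Its next step either reuses a permutation value revealed by $\gamma$, which requires one particular label, or reveals a new value. A new value is uniform over at least $n-2s$ possibilities. For distinct $v_1,\dots,v_s$, it follows that
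$$\mathbb P\big(\gamma'=(v_1,\dots,v_s)\mid\mathcal F\big)\le\frac1{n-2s}\prod_{i<s}\Big(\frac{\mathbf 1\{(v_i,v_{i+1})\text{ is a step of }\gamma\}}\lambda+\frac1{n-2s}\Big).\tag{8}$$

For $1\le t\le s$, define
$$W_t=\lambda^{1-t}\sum_I\prod_{k\in I}h_k,\qquad W=\sum_{t=1}^sW_t,$$
where $I$ ranges over the segments of $t$ consecutive agents of $\gamma$.

Multiply (8) by the product of $h_{v_i}$ over those $i$ with $v_i\in\gamma$. Sum over all sequences $(v_1,\dots,v_s)$, distinct or not, and expand the product in (8). Each term cuts the sequence into runs at the positions where $1/(n-2s)$ is selected. A run of one agent is unrestricted, and a longer run must be a segment of $\gamma$. Therefore
$$\mathbb E[L\mid\mathcal F]\le Z_s:=\sum_{j\ge1}\ \sum_{t_1+\dots+t_j=s}u_{t_1}\cdots u_{t_j},$$
where the $t_i$ are positive integers and
$$u_1=\frac{n+W_1}{n-2s},\qquad u_t=\frac{W_t}{n-2s}\quad(t\ge2).$$
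Let $U=\sum_tu_t=(n+W)/(n-2s)\ge1$. Since $Z_0=1$ and $Z_i=\sum_{t\le i}u_tZ_{i-t}$, induction gives $Z_s\le U^s$. Thus
$$\mathbb E[L\mid\mathcal F]\le\exp\Big(\frac{s(W+2s)}{n-2s}\Big).\tag{9}$$

It remains to bound $W$. Given $\gamma$, the variables $h_k$ on $\gamma$ are independent, with $\mathbb E h_k^q=e^{q(1+q)a^2/2}$. Since $x\mapsto x^q$ is subadditive, (6) yields
$$\mathbb E[W^q\mid\gamma]\le s\lambda^q\sum_{t\ge1}\big(\lambda^{-1}e^{(1+q)a^2/2}\big)^{qt}=O(s).$$
Hence
$$\mathbb P(W>n/s\mid\gamma)=O(s^{1+q}/n^q)=o(1).$$
When $W\le n/s$, the right side of (9) is at most $e^2$ for large $N$. Markov's inequality then bounds the conditional probability of $L>\log N$ by $e^2/\log N$. ∎

## Appendix B: Proof of Theorem 3(b)

Suppose $\Gamma\ge1+\epsilon$, where $0<\epsilon<1$. Lowering $H$ only strengthens the conclusion. If $\Gamma>2$, we lower it until $H=1$ or $\Gamma=2$. Put
$$R^2=M(1+H)-4 .$$
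For large $N$, we then have $2\log N\le R^2=O(M+\log N)$.

*The rule.* Agent $k$ sets its own observation aside. It joins any two other agents whose observations are within $2b$, whether or not they are neighbors. Let $c_1,c_2,\dots$ be the averages of the observations over the resulting components. Define
$$f(x)=\begin{cases}e^{-\|x\|^2/4},&\|x\|\le R,\\[2pt] e^{-R^2/4}\,(R/\|x\|)^{R^2/2},&\|x\|>R,\end{cases}\qquad F(x)=\sum_jf(x-c_j),$$
and output
$$\hat w_k=y_k+G(y_k),\qquad G=2\nabla F/F .$$
The function $f$ is continuously differentiable, and $\|2\nabla f/f\|\le R$. Its second derivatives, divided by $f$, are bounded. Hence $G$ is Lipschitz and $\|G\|\le R$.

*No harm.* Write $\Delta$ for the Laplacian. Direct differentiation gives
$$\frac{4\Delta f}{f}=\begin{cases}\|x\|^2-2M,&\|x\|<R,\\[2pt] R^2(R^2-2M+4)/\|x\|^2,&\|x\|>R.\end{cases}$$
Both expressions are at most $M(H-1)$. Summing over the centers gives $4\Delta F/F\le M(H-1)$ almost everywhere.

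The centers are independent of $y_k$. Conditionally on them, Stein's identity [16] states that
$$\mathbb E\|y_k+G(y_k)-w_k\|^2=M+\mathbb E\big[\|G\|^2+2\operatorname{div}G\big].$$
Since $\|G\|^2+2\operatorname{div}G=4\Delta F/F$, the right side is at most $MH$. Thus $r_k(w)\le H$ for every $k$ and $w$.

*Efficiency.* Let $w$ be separated and let $n_k\ge\log N$. Let $c$ be the average observation of the other members of the cluster of $k$. Then $y_k-c$ is centered Gaussian with covariance $(1-1/n_k)^{-1}I_M$.

Put $x=(1-1/n_k)R^2/M$, which lies in $[1,1+H]$ for large $N$. Using $\psi'\le1$ and $1+H\le7\psi(1+H)$, we find
$$\tfrac M2\psi(x)\ge\Gamma\log N-2-\frac{M(1+H)}{2n_k}\ge\Big(1-\frac7{n_k}\Big)\Gamma\log N-2 .$$
By (3) and (4), the event
$$\mathcal G=\{\|y_k-c\|\le R\}\cap\{\max_j\|\xi_j\|\le b\}$$
fails with probability $O(N^{-1-\epsilon/2})$.

On $\mathcal G$, the components found by agent $k$ are the true clusters with $k$ removed. One center is $c$. Every other center is at distance at least $\delta_N-2b\ge e^3R$ from $y_k$, for large $N$.

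The output is a convex combination of the points
$$y_k+\frac{2\nabla f(y_k-c_j)}{f(y_k-c_j)},$$
with weights proportional to $f(y_k-c_j)$. Each point is within $R$ of $y_k$, and the point belonging to the center $c$ equals $c$. The other centers have total weight at most $Ne^{-3R^2/2}\le N^{-2}$. Hence $\|\hat w_k-c\|\le2RN^{-2}$ on $\mathcal G$. Since $R^2/M=O(\log N)$, this event contributes at most $(1+o(1))/(n_k-1)$ to $r_k$.

The normalized squared error is always at most $2(\|\xi_k\|^2+R^2)/M$. For each fixed $p$, this quantity has $L^p$ norm $O(\log N)$. Hölder's inequality with a large $p$ shows that $\mathcal G^c$ contributes $o(1/N)$. Therefore $r_k\le(1+o(1))/n_k$. ∎
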